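# Competitive Algorithms for Multi-Agent Ski-Rental with Few Departure Waves

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multi-agent ski-rental problem of Wang et al., each agent rents, buys an individual pass, or shares a discounted group pass. They find that asymmetric deterministic policies can help when all agents have the same horizon, but not when horizons are arbitrary. We ask how much heterogeneity it takes to make symmetry optimal, measuring heterogeneity by the number $k$ of distinct horizons. For large groups and high pass prices, where symmetric policies have competitive ratio 2, we characterize the optimal deterministic ratio for every $k$ and every discount. Without a discount it is $2-2^{-k}+O(3^{-k})$. With a relative discount $\delta$, symmetric policies become optimal at $k=\log_2(1/\delta)+O(1)$. If pass holders leave unobserved, the base changes from 2 to $\Lambda\approx4.92$, where $\ln\Lambda=2(1-1/\Lambda)$. The gain from asymmetry is then $\Theta(\Lambda^{-k})$, and it vanishes at a discount of $\Theta(k\Lambda^{-k})$.

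## 1 Introduction

A skier who does not know the length of the season must decide when to stop renting at 1 per day and buy a pass for $B$. For large $B$, the best competitive ratio is 2 deterministically [1] and $e/(e-1)$ with randomization [2]. Wang et al. [3] extend the problem to $M$ agents with unknown horizons $N_1,\dots,N_M$, who may also buy one group pass for $G$.

A central theme of [3] is whether the agents should act alike. A *symmetric* policy buys for everyone on the same day and can collect the group discount. An *asymmetric* policy staggers individual purchases, so that no single ending of the season is bad for everyone. Wang et al. compare the two in the homogeneous case $N_1=\dots=N_M$ and in the unrestricted case. They identify the deterministic homogeneous case as the only one in which asymmetry helps.

Many groups lie between these cases. The users of a software license may belong to a few projects, each of which ends at once for all its members. This suggests the following question.

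> Suppose the horizons take at most $k$ distinct values, and the policy does not know which agents share a value. For which $k$ and which discounts $\delta=1-G/(MB)$ are symmetric policies optimal?

One might expect two values to be enough, since the adversary can then remove the early buyers and keep everyone else. We show that a policy can recover from this attack repeatedly, by roughly doubling the number of early buyers each time.

### 1.1 Contributions

▶ Section 2 reduces the daily model of [3] to a fluid game with value $R_k(\delta)$. The error is at most $\max\{4M/G,\,B/M\}$, uniformly in $k$.

▶ As a warm-up, Section 3 solves $k=1$. In the limit, asymmetry helps exactly when the discount is below $1-\ln2\approx30.7\%$.

▶ Section 4 gives an optimal fluid policy for every $k$ and $\delta$ through a recursion on $k$. For $\delta=0$ the recursion is a chain of scalar differential equations, with $R_2(0)\approx1.777$ and $R_k(0)=2-2^{-k}+O(3^{-k})$. Asymmetry helps if $k\le\log_2(1/\delta)-2$, and does not help if $k\ge\log_2(1/\delta)+5$.

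▶ Section 5 treats pass holders who leave without notice. Asymmetry still helps for every $k$ at small discounts, but its benefit decays at a faster exponential rate, which we determine.

**Table 1.** Summary of results. Here $\Lambda\approx4.92$.

| | Visible departures (§4) | Silent departures (§5) |
|---|---|---|
| Optimal ratio at $\delta=0$ | $2-2^{-k}+O(3^{-k})$ (Thm. 5) | $2-\Theta(\Lambda^{-k})$ (Thm. 7) |
| Discount at which symmetry becomes optimal | $\Theta(2^{-k})$ (Thm. 6) | $\Theta(k\Lambda^{-k})$ (Thm. 7) |

**Overview of technical challenges.** There are two main difficulties.

(i) The adversary chooses both when agents leave and who leaves. Early purchases save rent, but they use up the renters that the policy needs in order to recover from later departures.

(ii) The benchmark is the minimum of the group price and the sum of individual optima. Departures change which term will be the smaller, so the state has an additional dimension. Our lower bound tracks it with a nonlinear potential.

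### 1.2 Related Works

**Ski-rental with a common horizon.** Wu et al. [4] and Meng et al. [5] show that deterministic staggering approaches $e/(e-1)$ when many items or agents share one horizon. This is the case $k=1$, $\delta=0$ of our problem, and the idea of staggering is theirs. Li et al. [6] give optimal randomized algorithms for items that can be bought in bundles and are used until a common unknown time. Cosson and Massoulié [7] use teams of agents in place of randomness for metrical task systems.

**Ski-rental with unequal demands.** The closest work is [3], whose model and overall benchmark we adopt. None of our proofs depends on its theorems. Two-level ski-rental [8] allows arbitrary request sequences and has deterministic ratio 3. Istrate et al. [9] study strategic agents who pool money for a license. Schiavo [10] bounds the additive loss in a different, repeated rent-or-buy problem in terms of changes in demand. We know of no earlier result on the number of distinct horizons.

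**Techniques.** Doubling the stake after each loss is the classical gambler's martingale. Section 5 uses two other standard devices: a randomly shifted geometric grid (see [11]) and the equal-revenue curve from pricing.

## 2 Model Formulation for Ski-Rental with Departure Waves

Let $M,B,G$ be positive integers with $\max\{B,M\}\le G\le MB$, and put $g=G/(MB)=1-\delta$. Agent $m$ is active on days $1,\dots,N_m$. Each morning, a deterministic policy may buy individual passes for active agents at $B$ each, or the group pass at $G$. An active agent with a pass is a *holder*. Every other active agent is a *renter* and pays 1 for the day.

A *wave* is a day at whose end some agents leave. An instance is a *$k$-wave instance* if $N_1,\dots,N_M$ take at most $k$ distinct values. The policy knows $M,B,G$ and $k$.

**Information.** With *visible* departures, the policy learns each evening who has left. With *silent* departures, it learns only which renters have left. The second model is natural because a holder makes no further payments.

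### 2.1 Benchmark and Competitive Ratios

The offline optimum is
$$\mathrm{OPT}=\min\Big\{G,\ \sum_m\min\{N_m,B\}\Big\}.$$
Let $\mathrm{CR}_k$ and $\mathrm{CR}_k^{\rm sil}$ be the optimal competitive ratios on $k$-wave instances in the two information models. A policy is *symmetric* if its first purchase covers all active agents. The proofs of all statements appear in the appendices.

**Proposition 1.** *For every $k$ and in both models, the best symmetric ratio lies in $[2-M/G,\,2]$. Any policy that buys the group pass on some $k$-wave instance has ratio at least $2-M/G$.*

A policy that improves substantially on 2 must therefore compete against the group pass without ever buying it.

### 2.2 The Fluid Game

Measure time in units of $B$ days, population in units of $M$ agents, and money in units of $MB$. The game has $k$ rounds and keeps a cost $A$ and a benchmark $S$, both initially 0. A round starts at clock $t$ with a mass $n$ of renters. Initially $t=0$ and $n=1$.

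1. The policy picks a nonincreasing function $y:[0,\infty)\to[0,n]$, where $y(s)$ is the mass still renting at clock $t+s$.
2. The adversary picks a duration $\tau\ge0$ and a surviving mass $n'\in[0,y(\tau)]$. In round $k$ it must pick $n'=0$. All holders leave.
3. $A$ increases by $\int_0^\tau y+n-y(\tau)$, and $S$ increases by $n(\min\{t+\tau,1\}-\min\{t,1\})$. The next round starts at clock $t+\tau$ with mass $n'$.

Play effectively ends once $n'=0$. A policy is $c$-competitive if every play ends with $A\le c\min\{g,S\}$. A play is *simple* if $n'\in\{y(\tau),0\}$ in every round.

A *silent* fluid policy follows one nonincreasing curve $Y:[0,\infty)\to[0,1]$, rescaled when renters leave. In round $i$ it plays $y(s)=m_iY(t+s)$, where $m_1=1$ and $m_{i+1}=m_in'/y(\tau)$, with $0/0=0$.

Let $\rho_k(\delta)$ be the infimum of the ratios of fluid policies, and put
$$R_k(\delta)=\min\{2,\rho_k(\delta)\}.$$
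Define $R_k^{\rm sil}(\delta)$ in the same way from silent fluid policies. Both are nondecreasing in $k$ and $\delta$.

**Theorem 2.** *For all parameters,*
$$R_k(\delta)-\frac{4M}{G}\le \mathrm{CR}_k\le R_k(\delta)+\frac BM .$$
*The same bounds relate $\mathrm{CR}_k^{\rm sil}$ to $R_k^{\rm sil}(\delta)$.*

Fix $k$ and $\delta$, and let $B$ and $M/B$ tend to infinity. The optimal ratio tends to $R_k(\delta)$, while the best symmetric ratio tends to 2. We therefore say that *asymmetry helps* if $R_k(\delta)<2$.

Some assumption on the group size is needed. If $k\ge2$ and $M/B\to0$, the adversary can remove all but one agent after day 1, and the single-agent bound of 2 returns.

## 3 Warm-up: Policies for a Single Wave

With one wave, the adversary's only move is to end the game. The best fluid policy buys as quickly as the target ratio allows. This gives the exponential curve of [2], which must now cover everyone by clock $g$.

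**Proposition 3.** *$R_1(\delta)=\min\{2,\ 1/(1-e^{-(1-\delta)})\}$. In particular, asymmetry helps if and only if $\delta<1-\ln2$.*

## 4 Policies for Visible Departures

### 4.1 Algorithm Design Challenge and Key Ideas

**Algorithm design challenge.** The single-wave policy counts on its holders to stay, because they raise the benchmark at no further cost. With more waves, the holders can disappear while the renters remain. The policy must always keep enough renters to recover from this event.

**Key design ideas.** Fix a target ratio $c>1$. At the start of a round, define
$$z=A+n-cS,\qquad w=1-t,\qquad V=g-S .$$
The *deficit* $z$ is the amount by which the policy would miss its target if it bought for everyone and the game ended. Without further departures, $\min\{g,S\}$ keeps growing for time $T=\min\{w,V/n\}$. During this time the deficit follows
$$z(s)=z-\int_0^s(cn-y(u))\,du. \tag{1}$$

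We define the largest deficit $H_j$ that can be cleared with $j$ rounds left. Set $H_0(n,w,V)=n$ and $H_j(0,w,V)=0$. For $j\ge1$, $n>0$ and $w,V\ge0$, let $H_j(n,w,V)$ be the supremum of those $z$ for which some nonincreasing $y:[0,T)\to[0,n]$ satisfies
$$z(s)\le H_{j-1}\big(y(s),\,w-s,\,V-ns\big)\quad(0\le s<T),\qquad z(T)\le0. \tag{2}$$
We call such a pair $(z,y)$ *feasible*. The supremum is attained (Lemma 9). We write $H_j^c$ when the dependence on $c$ matters.

### 4.2 Optimal Policy for Every Discount

**Algorithm 1 (fluid policy with target $c$).** For $j=k,k-1,\dots,1$, while renters remain:

1. Compute the state $(n,w,V)$ and take a curve $y$ attaining $H_j(n,w,V)$.
2. Set $y(s)=0$ for $s\ge T$, and follow $y$ until the next wave.

In the daily model, the policy keeps $\lceil My(s)\rceil$ renters (Appendix A.2).

**Theorem 4.** *For every $k$ and $\delta$,*
$$\rho_k(\delta)=\min\{c>1:\ H_k^c(1,1,1-\delta)=1\}.$$
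*Algorithm 1 attains this ratio. No fluid policy does better, even on simple plays.*

### 4.3 Optimal Competitive Ratio without a Discount

For $\delta=0$ the optimization in (2) can be solved explicitly. Write $h_j(w)=H_j(1,w,w)$, so that $h_0\equiv1$.

**Theorem 5.** *For $j\ge1$, the function $h_j$ satisfies*
$$h_j(0)=0,\qquad h_j'=c-\frac{h_j}{h_{j-1}} \tag{3}$$
*until it reaches 1, and it equals 1 afterwards. The ratio $R_k(0)$ is the least $c$ with $h_k(1)=1$, and*
$$R_k(0)=2-2^{-k}+O(3^{-k}).$$
*For $k=2$, the ratio $c=R_2(0)\approx1.777$ satisfies*
$$e\Big(1-\frac1c\Big)^2+\int_0^1\frac{x^{1/c}}{c-1+x}\,dx=1 .$$

Asymptotically, each additional horizon halves the gain from asymmetry.

### 4.4 Dominance of Symmetric Policies

**Theorem 6.** *For every $k\ge1$,*
$$R_k(\delta)<2\quad\text{if }\ \delta<\frac{1}{3\cdot2^k},\qquad\qquad R_k(\delta)=2\quad\text{if }\ \delta\ge\frac{16}{2^k-1}.$$
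*Hence, for $\delta>0$, asymmetry helps if $k\le\log_2(1/\delta)-2$ and does not help if $k\ge\log_2(1/\delta)+5$.*

The first part comes from a doubling schedule. With $j\ge2$ rounds left, it buys for a fraction $1/(3\cdot2^{j-1}-1)$ of the renters.

For the second part, we bound $H_j$ by a potential with two terms. One accounts for the possible gain of order $2^{-j}$. The other charges the policy for the part of the discount that departures have not yet erased.

## 5 Policies for Silent Departures

A policy that cannot see holders leave does not know when to double. It must increase the number of holders on a fixed timetable, which the adversary can exploit when placing its waves. Let $\Lambda\approx4.92$ be the root greater than 1 of $\ln\Lambda=2(1-1/\Lambda)$.

**Theorem 7.** *For every $k\ge1$:*

1. *If $\delta\le k\Lambda^{-k}/140$, then $R_k^{\rm sil}(\delta)\le2-\Lambda^{-k}/110$.*
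2. *For every $\delta$, $R_k^{\rm sil}(\delta)\ge2-2\Lambda^{1-k}$.*
3. *If $\delta>k\Lambda^{3-k}$, then $R_k^{\rm sil}(\delta)=2$.*

The policy in part 1 waits until clock $1/2$. It then keeps the purchased fraction proportional to $1/(1-t)$ until everyone is covered.

Theorems 6 and 7 together measure the value of observing holders. As $\delta\to0$, observation multiplies the number of waves that asymmetry can withstand by $\log_2\Lambda\approx2.3$.

## 6 Conclusion

The homogeneous exception found in [3] is the first member of an infinite family. In large groups, asymmetric policies beat symmetric ones until the number of distinct horizons is logarithmic in the inverse discount. The base of the logarithm is 2 with visible departures and $\Lambda$ with silent ones.

**Future directions.** For general $k$, our explicit bounds locate the critical discounts only up to constant factors, and the sharp constants remain open. We also have not determined the ratio when $M$ and $B$ are comparable. Finally, our policies know $k$, and it would be useful to treat $k$ as a prediction that may be wrong.

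## Appendix

Appendix A proves the results of Section 2. It uses Theorem 4, which Appendix B proves independently, together with Proposition 3. Appendices C, D and E prove Theorems 5, 6 and 7. We write $x_+=\max\{x,0\}$.

## A Proofs for the Model Formulation

### A.1 Proof of Proposition 1

**Upper bound.** On the morning of day $d\le B$, a policy that has bought nothing knows $S_d=\sum_m\min\{N_m,d\}$. Let it buy the group pass as soon as $S_d\ge G$. It then pays $S_{d-1}+G<2G$, and $\mathrm{OPT}=G$.

If instead $S_B<G$, let it buy individual passes on day $B$. Then $\mathrm{OPT}=S_B$, and agent $m$ pays at most $2\min\{N_m,B\}$.

**Lower bound.** Suppose a policy buys the group pass on day $d$ of a $k$-wave instance. Truncating all horizons at $d$ gives another $k$-wave instance. Apart from the group price, each agent pays at least $\min\{N_m,B\}-1$ on this instance. The ratio is therefore at least
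$$\frac{S_B+(G-M)}{\min\{G,S_B\}}\ge2-\frac MG .$$

A symmetric policy with finite ratio must buy on some day $d$ if nobody leaves. That purchase costs at least $G$, so the same calculation applies to $N_1=\dots=N_M=d$. ∎

### A.2 Proof of Theorem 2

**Lemma 8.** *Let $c>1$. If some fluid policy is $c$-competitive on simple plays, then some fluid policy is $c$-competitive on all plays and has no renters from clock 1 on. The same holds within the class of silent policies.*

*Proof.* The first statement follows from Theorem 4 and Algorithm 1.

For a silent policy, set $Y=0$ on $[1,\infty)$. Simple plays that end before clock 1 are unchanged. Any other simple play now costs $1+\int_0^1Y$. Compare it with the play of the original policy in which the round that reaches clock 1 ends the game at clock 2. That play has the same $S$. It costs at least as much, since $\int_1^2Y\ge Y(2)$ for the original curve. So the modified policy is $c$-competitive on simple plays.

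Now take any play, with multipliers $1=m_1\ge\dots\ge m_{k+1}=0$. Let $(A_i,S_i)$ be the outcome of the simple play that has the same durations and ends after round $i$. The contributions of round $i$ scale with $m_i$, so
$$(A,S)=\sum_i(m_i-m_{i+1})(A_i,S_i).$$
The claim follows because $\min\{g,S\}$ is concave in $S$. ∎

**Step 1: From fluid to daily policies.** Take a $c$-competitive fluid policy with no renters from clock 1 on. Start a round at time 0 and after each wave.

On a day that ends at time $s$ of the current round, buy individual passes until $\lceil My(s)\rceil$ renters remain. If a wave removes $a$ renters that evening, end the round with $\tau=s$ and $n'=(y(s)-a/M)_+$. Exactly $\lceil Mn'\rceil$ renters remain, and $n'=0$ at the last wave.

For a silent policy, a wave with $a=0$ does not change the renter curve. The construction therefore needs no information about holders.

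We compare the two costs.

- No rent is paid from day $B$ on. Since $y$ is nonincreasing, the total rent is at most $MB$ times the fluid rent, plus $B$.
- Summing over rounds, the number of passes bought is $M-\sum a\le M-M\sum(y(\tau)-n')=M\sum(n-y(\tau))$.
- At least $Mn$ agents are active throughout each round, so $MB\cdot S\le\sum_m\min\{N_m,B\}$.

The daily cost is thus at most $c\,\mathrm{OPT}+B$. Since $\mathrm{OPT}\ge M$, the ratio is at most $c+B/M$. Together with Proposition 1, this proves the upper bounds.

**Step 2: From daily to fluid policies.** Let $\pi$ be a daily policy with ratio $c_0$. We may assume $c_0<2-M/G$, so $\pi$ never buys the group pass on a $k$-wave instance.

We define a fluid policy on simple plays. Split the mass into $M$ agents. At clock $d/B$, buy the passes that $\pi$ buys on day $d$. If agent $m$ is removed at clock $t_m$, report the horizon $N_m=\lfloor Bt_m\rfloor$ to $\pi$. The decision at clock $d/B$ uses only earlier removals, so this specifies a curve for every round. If $\pi$ is silent, it observes nothing before the play ends, and we obtain a single curve $Y$.

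A play that ends before clock $1/B$ has $A=S\le1/B\le g$. In any other simple play nobody is removed before clock $1/B$, so the reported horizons form a $k$-wave instance.

Put $F=\sum_m(Bt_m-N_m)\le M$. Each buyer pays one more day of rent than under $\pi$, and each other agent pays $Bt_m-N_m$ more. Hence
$$MB\cdot A\le(1+1/B)\,c_0\,(\mathrm{OPT}+F).$$
Using $1/B\le M/G$, we also have
$$\mathrm{OPT}+F\le\min\Big\{G+M,\ \sum_m\min\{Bt_m,B+1\}\Big\}\le\Big(1+\frac MG\Big)MB\min\{g,S\}.$$
By Lemma 8, the relevant fluid value $R\le2$ satisfies $R\le c_0(1+M/G)^2$. Thus $c_0\ge R(1-2M/G)\ge R-4M/G$. ∎

## B Proofs for the Optimal Policy: Theorem 4 and Proposition 3

**Lemma 9.** *The functions $H_j$ have the following properties.*

- (a) $\min\{n,(c-1)nT\}\le H_j(n,w,V)\le n$.
- (b) *$H_j(\lambda n,w,\lambda V)=\lambda H_j(n,w,V)$ for $\lambda\ge0$.*
- (c) *$H_j$ is nondecreasing in $n$, $w$, $V$ and $c$.*
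- (d) *$H_j(n',w,V)\ge H_j(n,w,V)-(n-n')$ for $0\le n'\le n$.*
- (e) *$H_j^{c'}\ge\theta H_j^c$ for $1<c'\le c$, where $\theta=(c'-1)/(c-1)$.*
- (f) *The supremum defining $H_j$ is attained.*

*Proof.* We use induction on $j$. The case $j=0$ is immediate.

(a) The curve $y\equiv n$ gives the lower bound. The upper bound follows from (2) at $s=0$, or from $z(T)\le0$ if $T=0$.

(b) Multiply $z$ and $y$ by $\lambda$.

(c) Increasing $c$ relaxes (2). Next let $(z,y)$ be feasible at $(n,w,V)$, and let $(\tilde n,\tilde w,\tilde V)$ be coordinatewise at least as large. Put $\lambda=\tilde n/n$. Use $\tilde y(s)=y(\lambda s)$ for $s<T/\lambda$, and $\tilde y=0$ afterwards. For $s\le T/\lambda$,
$$\tilde z(s)\le z(\lambda s),\qquad \tilde w-s\ge w-\lambda s,\qquad \tilde V-\tilde ns\ge V-n\lambda s.$$
From time $T/\lambda$ on, $\tilde z\le0$. So $(z,\tilde y)$ is feasible.

(d) With $\lambda=n'/n$, parts (c) and (b) give $H_j(n',w,V)\ge\lambda H_j(n,w,V)$. Now use $H_j\le n$.

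(e) For $y\le n$ we have $c'n-y\ge\theta(cn-y)$. So $(\theta z,y)$ is feasible for $c'$ whenever $(z,y)$ is feasible for $c$.

(f) By Helly's selection theorem, a maximizing sequence of curves has a pointwise convergent subsequence. By (c) and (d), $H_{j-1}$ is continuous in $n$. Dominated convergence then preserves (2) in the limit. ∎

**Step 1: The deficit decides the game.** Consider the start of a round with $j\ge1$ rounds left, $t\le1$ and $S\le g$. We claim that Algorithm 1 meets its target on every continuation if $z\le H_j(n,w,V)$. Otherwise, every policy fails on some simple continuation.

For $n=0$ the game is over, and the target is met exactly when $z\le0$. Let $n>0$ and use induction on $j$. If the round stops at $\tau<T$, the new deficit is $z(\tau)-(y(\tau)-n')$.

*Suppose $z\le H_j$.* If $\tau<T$, then (2) and Lemma 9(d) bound the new deficit by $H_{j-1}(n',w-\tau,V-n\tau)$. For $j>1$ we apply the induction hypothesis. For $j=1$ we have $n'=0$, so the final deficit is at most 0.

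If $\tau\ge T$, nobody is left renting. The final cost is
$$A+n+\int_0^Ty=z(T)+c(S+nT)\le c(S+nT),$$
and the final value of $\min\{g,S\}$ is at least $S+nT$.

*Suppose $z>H_j$.* Then the policy's curve violates (2). If the first condition fails at some $s<T$, the adversary stops there. For $j>1$ it keeps all renters, and the induction hypothesis applies. For $j=1$ the final deficit is $z(s)-y(s)>0$.

If instead $z(T)>0$, the adversary ends the game at $\tau=T+1$. Since $\int_T^{T+1}y\ge y(T+1)$, the final cost is at least $z(T)+c(S+nT)$. The final benchmark is $\min\{g,S+nw\}=S+nT$, so the policy fails.

The initial deficit is 1. Hence a ratio $c>1$ is achievable, on all plays or on simple plays, exactly when $H_k^c(1,1,g)=1$.

**Step 2: One round.** For $j=1$, feasibility gives $z(s)\le y(s)$, so $(e^{-s}z(s))'\ge-cne^{-s}$. Integrating yields $z\le cn(1-e^{-T})$. If this bound is at most $n$, it is attained by $y(s)=z(s)=cn(1-e^{s-T})$. By Lemma 9(a) and (c),
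$$H_1(n,w,V)=n\min\{1,\ c(1-e^{-T})\}. \tag{4}$$
Together with Step 1, this proves Proposition 3.

**Step 3: The minimum exists.** The set of achievable $c$ is nonempty by Lemma 9(a). It is bounded away from 1 because $\rho_k\ge\rho_1$. It is closed because $H_k^c$ is continuous in $c$, by Lemma 9(c) and (e). This proves Theorem 4. ∎

## C Proof for the Ratio without a Discount: Theorem 5

If $V\ge nw$, then $T=w$, and every state appearing in (2) satisfies the corresponding inequality. By induction, $H_j(n,w,V)=nh_j(w)$ on such states.

**Step 1: Solving the recursion.** Let $w_j$ be the first point at which $h_j=1$. Put
$$b_j=\frac{c-1}{1-c^{-j}},\qquad\text{so that}\qquad b_1=c,\quad c=b_j+\frac{b_j}{b_{j-1}} .$$
We show by induction that $h_j$ is concave, that $h_j'(0)=b_j$, and that (3) holds with $h_j'\ge c-1$ on $(0,w_j)$. For $j=1$ this follows from (4).

Let $j\ge2$ and $p=h_{j-1}$. Define
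$$\mu(w)=\exp\int_1^w\frac{du}{p(u)},\qquad f(w)=\frac{c}{\mu(w)}\int_0^w\mu .$$
Then $f(0+)=0$ and $f'=c-f/p$. Since $(\mu p)'=\mu(1+p')$ almost everywhere,
$$\frac{p(w)}{f(w)}=\frac{\int_0^w\mu\,(1+p')}{c\int_0^w\mu}.$$
The right side is a weighted average of the nonincreasing function $(1+p')/c$ over $[0,w]$. Consequently $f/p$ is nondecreasing, tends to $c/(1+b_{j-1})$ at 0, and is at most 1 on $(0,w_{j-1}]$.

Beyond $w_{j-1}$ we have $p=1$. Thus, until $f$ reaches 1, we have $f\le p$ and $f'\ge c-1$. Moreover $f$ is concave, with $f'(0)=c-c/(1+b_{j-1})=b_j$.

For $w$ up to the point where $f$ reaches 1, take $z=f(w)$ and $y(s)=(f/p)(w-s)$. This curve is nonincreasing and at most 1. It gives $z(s)=f(w-s)=y(s)p(w-s)$, so the pair is feasible.

Conversely, every feasible pair has $y(s)\ge z(s)/p(w-s)$, and hence
$$\frac{d}{ds}\big[\mu(w-s)z(s)\big]\ge-c\,\mu(w-s).$$
Integrating and using $z(w)\le0$ gives $z\le f(w)$.

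So $h_j=f$ until $f$ reaches 1, and $h_j=1$ afterwards by Lemma 9(a) and (c). This completes the induction and also shows $w_j\ge w_{j-1}$.

Lemma 9(a) gives $h_k(1)=1$ at $c=2$. By Theorem 4, $R_k(0)$ is therefore the least $c$ with $h_k(1)=1$.

We will also use the following fact:
$$h_k^c(w)=1\ \text{ and }\ w'>w\quad\Longrightarrow\quad h_k^{c'}(w')=1\ \text{ for some }c'<c. \tag{5}$$
Indeed, Lemma 9(e) and the slope bound give $h_k^{c'}(w')\ge\min\{1,\ \theta+(c'-1)(w'-w)\}$, and $\theta\to1$ as $c'\to c$. In particular, $w_k=1$ at $c=R_k(0)$.

**Step 2: Two waves.** Let $c=R_2(0)$. We have $w_1=\ln\frac c{c-1}$, and $\mu$ is proportional to $(e^w-1)^{1/c}$ on $[0,w_1]$. Substituting $x=(c-1)(e^w-1)$ gives
$$h_2(w_1)=cI,\qquad I=\int_0^1\frac{x^{1/c}}{c-1+x}\,dx .$$
On $[w_1,1]$ we have $h_2'=c-h_2$, and $h_2(1)=1$. Hence $c-1=c(1-I)e^{w_1-1}$, which rearranges to the stated equation.

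**Step 3: Asymptotics.** Let $k\ge3$ and $c=R_k(0)\le2$. For $1\le j\le k$, concavity and $h_j(1)=1$ give
$$w\le h_j(w)\le b_jw\qquad(0\le w\le1).$$
In particular $b_k\ge1$, that is, $\sum_{i=1}^kc^{-i}\le1$. This forces $c>1.8$.

Put $\Delta_j(w)=b_jw-h_j(w)\ge0$. We claim that $\Delta_j(w)\le K_jw^2$ on $[0,w_j]$, where
$$K_1=1,\qquad K_j=\tfrac13K_{j-1}+16c^{-2j}.$$
The case $j=1$ follows from (4). For $j\ge2$ and $w\in(0,w_{j-1})$,
$$\Delta_j'=\frac{(b_j/b_{j-1})\Delta_{j-1}-\Delta_j}{h_{j-1}} .$$
Here $b_j\le b_{j-1}$ and $h_{j-1}\ge w$. So wherever $\Delta_j>K_{j-1}w^2/3$, we have $\Delta_j'\le2K_{j-1}w/3$. Since $\Delta_j(0)=0$, it follows that $\Delta_j\le K_{j-1}w^2/3$ on $[0,w_{j-1}]$.

On $(w_{j-1},w_j)$ we have $\Delta_j'\le b_j-(c-1)=b_jc^{-j}\le2c^{-j}$. Also
$$w_{j-1}\ge1/b_{j-1}\ge\max\{\tfrac12,\ 1-c^{1-j}\},\qquad w_j\le1 .$$
The further increase of $\Delta_j$ is thus at most $2c^{1-2j}\le16c^{-2j}w^2$. This proves the claim.

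Since $c^2>3.24$, the recurrence gives $K_k=O(3^{-k})$. Hence $b_k=1+\Delta_k(1)=1+O(3^{-k})$, and
$$c=1+b_k(1-c^{-k})=2-c^{-k}+O(3^{-k}).$$
Finally, $b_k\ge1$ gives $0\le2-c\le1.8^{-k}$. Therefore $c^{-k}=2^{-k}+O(k\,3.6^{-k})$, and the theorem follows. ∎

## D Proof for the Critical Discount: Theorem 6

Throughout this appendix, $c=2$ unless stated otherwise.

### D.1 Small Discounts

Let $\gamma_j=(1-2^{1-j}/3)^{-1}$. This sequence is decreasing, with $\gamma_1=3/2$ and $2=\gamma_j+\gamma_j/\gamma_{j-1}$. We claim that $h_j(w)\ge\gamma_jw$ on $[0,1/2]$.

For $j=1$, use concavity and $h_1(1/2)=2(1-e^{-1/2})>3/4$. For $j\ge2$, take $z=\gamma_jw$ and $y\equiv\gamma_j/\gamma_{j-1}$. Then
$$z(s)=\gamma_j(w-s)=y\,\gamma_{j-1}(w-s)\le y\,h_{j-1}(w-s),$$
so the pair is feasible.

Thus $h_k(1/2)\ge1/2+2^{-k}/3$. The slope of $h_k$ is at least 1 until it reaches 1, so $h_k(1-2^{-k}/3)=1$.

If $\delta<2^{-k}/3$, then (5) gives some $c'<2$ with
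$$H_k^{c'}(1,1,g)\ge H_k^{c'}(1,g,g)=h_k^{c'}(g)=1 .$$
By Theorem 4, $R_k(\delta)<2$.

### D.2 Large Discounts

**Step 1: The potential.** Let
$$\beta=\sqrt2-1,\qquad\varepsilon_j=\frac1{2^j-1},\qquad\alpha_j=\sqrt{\varepsilon_j/\beta}.$$
For $j\ge2$, direct calculation gives
$$(1-\varepsilon_j)(1+\varepsilon_{j-1})=1+\varepsilon_j,\qquad(1-\varepsilon_j)\alpha_{j-1}^2=2\alpha_j^2. \tag{6}$$
For $P,V\ge0$, write $E=P-V$ and define
$$U_j(P,V)=(1+\varepsilon_j)P-\beta^2\Big(\sqrt{E_+}-\alpha_j\sqrt P\Big)_+^2 .$$
This function is continuous and homogeneous of degree one. It is nonnegative because $E\le P$. For $P>0$, its derivative in $P$ at fixed $E$ is $1+x$, where
$$x=\varepsilon_j+\beta^2\alpha_ju,\qquad u=\Big(\sqrt{E_+/P}-\alpha_j\Big)_+ .$$
Its derivative in $E$ at fixed $P$ is at least $-\beta^2$. Hence $U_j$ is increasing in $P$ at fixed $V$. For $j\ge2$ we have $\varepsilon_j\le1/3$ and $\alpha_ju\le1/4$, so $x<1$.

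**Step 2: The effect of a wave.** We show that for $j\ge2$ and $P>0$,
$$U_{j-1}\big((1-x)P,\,V\big)\le U_j(P,V). \tag{7}$$
Normalize $P=1$ and write $\alpha=\alpha_j$. The right side equals $1+\varepsilon_j-\beta^2u^2$. By (6), the left side is at most
$$1+\varepsilon_j-\beta^2\alpha u-\beta^2\Big(\sqrt{(E-x)_+}-\sqrt2\,\alpha\Big)_+^2 .$$
This proves (7) when $u\le\alpha$.

When $u>\alpha$, it suffices to show that $E-x\ge\big(\sqrt2\,\alpha+\sqrt{u^2-\alpha u}\big)^2$. In this case $E=(u+\alpha)^2$ and $x=\beta\alpha^2+\beta^2\alpha u$, so
$$E-x=u^2+(2\sqrt2-1)\alpha u+(2-\sqrt2)\alpha^2=2\alpha^2+(u^2-\alpha u)+2\sqrt2\,\alpha\Big(u-\frac\alpha2\Big).$$
The required inequality follows from $u-\alpha/2\ge\sqrt{u^2-\alpha u}$.

**Step 3: Comparison.** We prove by induction that $H_j(n,w,V)\le U_j(nw,V)$. For $j=1$ we have $\alpha_1>1$, so $U_1=2P$, and (4) gives the claim.

Let $j\ge2$ and $n>0$. Suppose some feasible pair has $z>U_j(nw,V)$. Put
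$$P(s)=n(w-s),\qquad V(s)=V-ns,\qquad D(s)=z(s)-U_j(P(s),V(s)).$$
The quantity $E$ is constant along this path. At any $s<T$ with $D(s)>0$, the induction hypothesis, (2) and (7) give
$$U_{j-1}\big(y(s)(w-s),V(s)\big)\ge z(s)>U_j(P(s),V(s))\ge U_{j-1}\big((1-x)P(s),V(s)\big).$$
By monotonicity, $y(s)>(1-x)n$. Therefore, almost everywhere on the set where $D>0$,
$$D'(s)=y(s)-2n+(1+x)n>0 .$$
The function $D$ is absolutely continuous and $D(0)>0$, so $D(T)>0$. Since $U_j\ge0$, this contradicts $z(T)\le0$.

**Step 4: The initial state.** We have shown that
$$H_k(1,1,1-\delta)\le1+\varepsilon_k-\beta^2\big(\sqrt\delta-\alpha_k\big)_+^2 .$$
The right side is below 1 once $\delta>(\beta^{-1/2}+\beta^{-1})^2\varepsilon_k$. This constant is about $15.75$, which is less than 16. By Theorem 4, $\delta\ge16\varepsilon_k$ implies $R_k(\delta)=2$. ∎

## E Proof for Silent Departures: Theorem 7

By Lemma 8, it suffices to consider simple plays and curves $Y$ that vanish from clock 1 on. Let $X(w)=1-Y(1-w)$ be the mass purchased when time $w$ remains, and put $W=\int_0^1X$.

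For $1\ge v_1\ge\dots\ge v_q\ge v_{q+1}=0$, define
$$Q=\sum_{i=1}^qX(v_i)(v_i-v_{i+1}).$$
Suppose the holders are removed at clocks $1-v_1,\dots,1-v_q$, and one further round ends the game at clock 1. Then
$$A=2-W,\qquad S=1-Q. \tag{8}$$
Write $L=\ln\Lambda\approx1.594$ and $\kappa(\ell)=(1-e^{-\ell})/\ell$, so that $\kappa(L)=1/2$.

### E.1 Upper Bound

Set $\ell=kL+4$ and $a=e^{-\ell}/2$. Let $X(w)=\min\{1,a/w\}$ for $w\le1/2$, and $X(w)=0$ otherwise. Then $W=a(1+\ell)$.

We first bound $Q$ for $q\le k$. It is the area of a staircase under $X$. The part over $[0,a]$ has area at most $a$. Over $[a,1/2]$, a step with $v_i\in(a,1/2]$ has area $a(1-e^{-\ell_i})$, where $\ell_i=\ln(v_i/\max\{v_{i+1},a\})$. Steps with $v_i>1/2$ have height 0.

Since $\sum\ell_i\le\ell$, concavity gives
$$2Q\le2a+2ak\big(1-e^{-\ell/k}\big)\le a\big(2+kL+8/\Lambda\big)\le a\ell .$$
Thus $W-2Q\ge a$.

Let $c=2-a$, and consider a simple play that ends with wave $q\le k$. Let $v_i$ be the time remaining at wave $i$, taken to be 0 after clock 1. If $v_q>1/2$, nothing has been bought and $A=S$.

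Otherwise let $r=1-X(v_q)$ be the mass still renting. Removing it at wave $q$ changes (8) to $A\le2-W-r$ and $S=1-Q-rv_q$. Since $cv_q\le1$,
$$A-cS\le2-W-(2-a)(1-Q)\le2Q+a-W\le0 .$$

In all cases, $A\le2-W=c-a\ell\le c(1-\delta)$ whenever $\delta\le a\ell/2$. Finally, $a\ge\Lambda^{-k}/110$ and $a\ell/2\ge k\Lambda^{-k}/140$. This proves part 1.

### E.2 Lower Bounds

Suppose $Y$ is $(2-\eta)$-competitive, with $\eta\ge0$. Every play of the form (8) with $q=k-1$ is allowed, so $2-W\le(2-\eta)(1-Q)$. As $W\le1$, this forces $1-Q\ge1/2$. Rearranging gives
$$2Q+\eta/2\le W. \tag{9}$$
Comparison with the group price gives $2-W\le2(1-\delta)$, so $\delta\le W/2$.

Fix $\ell>0$. Choose $\xi$ uniformly from $[0,1]$, and put $v_i=e^{-\ell(i-1+\xi)}$ for $1\le i\le k-1$. Then $v_i-v_{i+1}\ge(1-e^{-\ell})v_i$, and a change of variables gives
$$\mathbb E\,Q\ge\kappa(\ell)\int_{e^{-\ell(k-1)}}^1X\ge\kappa(\ell)\big(W-e^{-\ell(k-1)}\big). \tag{10}$$

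With $\ell=L$, inequalities (9) and (10) give $\eta\le2\Lambda^{1-k}$. This proves part 2.

Part 3 is vacuous for $k=1$. For $k\ge2$, take $\ell=L(1-1/k)$. Since $\kappa(\ell)=\int_0^1e^{-\ell s}ds$, we have $\kappa\le1$ and $\kappa'\le-1/(2\Lambda)$ on $[0,L]$. Hence
$$2\kappa(\ell)-1\ge\frac{L}{\Lambda k},\qquad e^{-\ell(k-1)}\le\Lambda^{2-k}.$$
Now (9) and (10) give
$$\delta\le\frac W2\le\frac{\kappa(\ell)\,e^{-\ell(k-1)}}{2\kappa(\ell)-1}\le k\Lambda^{3-k}.$$
For larger $\delta$, no silent fluid policy is 2-competitive, and so $R_k^{\rm sil}(\delta)=2$. ∎
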